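# ADAPTIVE OPTIMIZATION WITH A D-OPTIMUM PENALTY: HOW SMALL CAN THE WEIGHTS BE?

Claude

*Autonomous unpublished manuscript*

A worth $\eta(\theta,x)$ is to be maximized while $\theta$ is estimated by least squares in a linear regression model. Each new design point maximizes the estimated worth plus $\alpha_k$ times the prediction variance. Pronzato (2000) proved strong consistency, and almost sure convergence of the average worth to its maximum, for regular sublinear weights growing faster than $(\log k)^{1+\delta}$. We determine all nonrandom weight sequences for which both conclusions hold in every problem satisfying his assumptions (compactness, continuity, martingale difference errors with bounded conditional variance). For positive nondecreasing weights the condition is $\sum 1/(k\alpha_k)<\infty$ and $\alpha_k/k\to0$.

We then show that $\alpha_k/\log\log k\to\infty$ can replace the series condition for unconstrained least squares in polynomial regression on an interval. Here the worth must be a smooth function of the input and the mean response, with at most quadratic growth. The true worth must have no degenerate critical point, and the errors must be sub-Gaussian with variance bounded below. With such errors, the quadratic self-tuning optimizer is covered for every nonconstant response.

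*AMS subject classifications.* Primary 62F12, 62L05; secondary 93C40.

*Key words and phrases.* Adaptive control, D-optimum design, iterated logarithm, least squares, strong consistency.

## 1. Introduction.

Observations
$$y_k=f^\top(x_k)\bar\theta+\varepsilon_k$$
are taken at points $x_k$ of a set $\mathcal X\subset\mathbb R^q$, with $\bar\theta\in\mathbb R^p$ unknown. The points must reveal $\bar\theta$, and they must also give a large value to the worth $\bar\eta(x)=\eta(\bar\theta,x)$. Put
$$M_k=\sum_{i\le k}f(x_i)f^\top(x_i),\qquad v_k(x)=f^\top(x)M_k^{-1}f(x),$$
and let $\hat\theta^k$ be the least-squares (LS) estimate. We study the rule
$$x_{k+1}\in\arg\max_{x\in\mathcal X}\{\eta(\hat\theta^k,x)+\alpha_kv_k(x)\},\qquad k\ge K_0, \tag{1.1}$$
and ask which weights $\alpha_k\ge0$ give, almost surely,
$$\hat\theta^k\to\bar\theta, \tag{1.2}$$
$$\frac1k\sum_{i\le k}\bar\eta(x_i)\to\max_{\mathcal X}\bar\eta. \tag{1.3}$$

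Theorem 3.2 of Pronzato (2000) gives both properties when $(\alpha_k/k)\log\alpha_k$ is nonincreasing and $\alpha_k/(\log k)^{1+\delta}$ increases to infinity for some $\delta>0$. The logarithm comes from the consistency theorem of Lai and Wei (1982), whose Example 1 shows that it is unavoidable for arbitrary adaptive designs.

Smaller weights have been justified in two situations. For i.i.d. normal errors, Bayesian imbedding [Sternby (1977), Kumar (1990)] reduces the requirement to $\alpha_k\to\infty$ and $\alpha_k/k\to0$, but only for $\bar\theta$ outside an unspecified null set; see Pronzato and Thierry (2003) and Pronzato (2008). When $\mathcal X$ is finite, conditions much weaker than those of Lai and Wei are available [Pronzato (2009)].

For $\eta=f^\top\theta$, the criterion in (1.1) is also the reward-biased index of Hung, Hsieh, Liu and Kumar (2021). Their regret bound at time $n$ contains the term $\log n\sum_{k\le n}1/\alpha_k$, so it is not sublinear when $\alpha_k=O(\log k)$. Ben Yahmed, Abeille, Janz and Calauzènes (2026) allow any constant weight on the penalty $v_k^{1/2}$ over smooth strongly convex sets, where the smallest eigenvalue of $M_k$ then grows at least like $\sqrt k$. Liu (2026) proves consistency and iterated-logarithm bounds for the self-tuning regulator of a linear dynamic system, by showing that the loop itself produces information of order $\log k$.

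Section 2 keeps the assumptions of Pronzato (2000) and replaces his conditions on the weights by a necessary and sufficient one. Section 3 lowers the required growth to $\log\log k$ for a polynomial response in one input, under B1–B4 below. There the design space is a continuum, the errors need not be normal, and the condition on $\bar\theta$ is explicit. Examples are given in Section 4, open questions in Section 5 and proofs in Section 6.

Throughout, $\varepsilon_k$, $\alpha_k$ and $x_{k+1}$ are measurable with respect to $\mathcal F_k$, an increasing sequence of σ-fields. Ties in (1.1) may be broken in any way. We write
$$\lambda_k=\lambda_{\min}(M_k),\qquad e_k=M_k^{-1}\sum_{i\le k}f(x_i)\varepsilon_i,\qquad V_k=e_k^\top M_ke_k,$$
so that $e_k$ is the error of the unconstrained LS estimate. The general assumptions are the following, and A1–A2 are always in force.

**A1.** $\mathcal X$ is compact and $f$ is continuous.

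**A2.** $x_1,\dots,x_{K_0}$ are fixed in advance and $M_{K_0}$ is nonsingular.

**A3.** $\Theta\subset\mathbb R^p$ is compact and $\eta$ is continuous on $\Theta\times\mathcal X$.

**A4.** $\bar\theta\in\Theta$, and $\hat\theta^k$ is either an LS estimate over $\Theta$ or a projection of the unconstrained estimate on $\Theta$.

**A5.** $E\{\varepsilon_k|\mathcal F_{k-1}\}=0$ and $\sup_kE\{\varepsilon_k^2|\mathcal F_{k-1}\}<\infty$ almost surely.

**A6.** $\bar\eta$ has a unique maximizer $x^*$.

Under A6, (1.3) implies that the empirical measure of the design converges weakly to the unit mass at $x^*$, because $\max\bar\eta-\bar\eta$ is bounded away from zero outside each neighborhood of $x^*$.

In Section 3, A3–A5 are replaced by the following.

**B1.** $\mathcal X=[-1,1]$, $f(x)=(1,x,\dots,x^{p-1})^\top$ with $p\ge2$, and $\hat\theta^k$ is the unconstrained LS estimate.

**B2.** $\eta(\theta,x)=G(f^\top(x)\theta,x)$, where $G$ is $C^2$ on $\mathbb R\times\mathcal X$ and $|G(y,x)|\le C(1+y^2)$.

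**B3.** $\bar\eta'$ and $\bar\eta''$ have no common zero in $\mathcal X$.

**B4.** For some constants $\nu,\nu_0>0$ and all $k$ and real $t$,
$$E\{e^{t\varepsilon_k}|\mathcal F_{k-1}\}\le e^{\nu^2t^2/2},\qquad E\{\varepsilon_k^2|\mathcal F_{k-1}\}\ge\nu_0^2 .$$

## 2. General problems: a necessary and sufficient condition.

A single step yields a bounded amount of information, however large its weight. We therefore replace the weights by a counter that follows them upward at unit speed:
$$a_{K_0}=1,\qquad a_{k+1}=\begin{cases}a_k+1,&\alpha_k\ge a_k,\\ a_k,&\alpha_k<a_k.\end{cases}$$
Step $k$, the choice of $x_{k+1}$, is called *climbing* in the first case. The definition gives, for $k>K_0$,
$$a_k\le1+\max_{i<k}\alpha_i,\qquad a_{2k}\ge\min\Big\{k,\ \min_{k\le i<2k}\alpha_i\Big\}. \tag{2.1}$$

**THEOREM 2.1.** *Assume* A1–A5. *The weights may be random. Almost surely, if*
$$\sum_k\frac1{ka_k}<\infty, \tag{2.2}$$
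*then* (1.2) *holds, and if in addition*
$$a_k/k\to0, \tag{2.3}$$
*then* (1.3) *holds.*

**THEOREM 2.2.** *There is a problem with $p=q=2$, satisfying* A1–A4 *and* A6, *such that the following hold for every nonrandom weight sequence.*

(i) *If* (2.2) *fails, there are independent symmetric errors with variances at most* 1 *for which, almost surely, both* (1.2) *and* (1.3) *fail.*

(ii) *If* (2.3) *fails, then* (1.3) *fails when all errors are zero.*

These theorems and (2.1) give the characterization.

**COROLLARY 2.1.** *A nonrandom weight sequence gives* (1.2) *and* (1.3) *almost surely in every problem satisfying* A1–A5 *if and only if* (2.2) *and* (2.3) *hold. For positive nondecreasing weights, this is equivalent to*
$$\sum_k\frac1{k\alpha_k}<\infty\quad\text{and}\quad\frac{\alpha_k}k\to0 .$$

Thus $\alpha_k=\log k\,(\log\log k)^\kappa$ always works if and only if $\kappa>1$. No regularity is needed: one may take $\alpha_k=k$ when $k$ is a square and $\alpha_k=0$ otherwise.

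The probabilistic ingredient of Theorem 2.1, Lemma 1, is a routine variant of known bounds; see Lai and Wei (1982) and Chen and Guo (1991). The new points are the treatment of arbitrary weights and the converse.

## 3. Polynomial response: weights below $\log k$.

Stronger assumptions on the errors cannot by themselves reduce the exponent of $\log k$ below 1; see Proposition 4.1. A much larger reduction is possible when the form of the feedback is also used.

**THEOREM 3.1.** *Assume* A2 *and* B1–B4. *The weights may be random. There is a nonrandom constant $C$ such that, almost surely:*

(i) *$V_k\le C\log\log k$ for all sufficiently large $k$ with $a_k\le(\log k)^2$;*

(ii) *if $a_k/\log\log k\to\infty$, then* (1.2) *holds and $\|\hat\theta^k-\bar\theta\|^2=O(V_k/a_k)$; if also $a_k/k\to0$, then* (1.3) *holds.*

*In particular,* (1.2) *and* (1.3) *hold almost surely whenever*
$$\alpha_k/\log\log k\to\infty\quad\text{and}\quad\alpha_k/k\to0 .$$

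Part (i) replaces the bound $V_k=O(\log k)$ of Lai and Wei (1982), and it includes the unpenalized rule $\alpha_k=0$. Its order is exact for i.i.d. errors, by the law of the iterated logarithm and the inequality $V_k\ge(\sum_{i\le k}\varepsilon_i)^2/k$.

The idea of the proof is as follows. In the example of Lai and Wei, $V_k$ grows like $\log k$ because the design keeps making tiny moves that are correlated with past errors. Under (1.1), the design can return to a very short interval only if the estimated slope of the response there stays close to one fixed value. An observation that is informative about this slope makes its estimate fluctuate. Hence tiny moves carry almost no information, and the design behaves as if it had only a power of $\log k$ support points.

## 4. Examples.

*Example 1.* In self-tuning extremum control, $G(y,x)=y$. For $p=3$, B3 holds for every nonconstant response. In particular B1–B4 hold, with unconstrained LS, in the example of Pronzato (2000, Section 4). His simulations show convergence for weights proportional to $(\log k)^2$ and difficulties for constant weights. By Theorem 3.1, $\alpha_k=(\log\log k)^2$ is enough.

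For regulation, $G=-(y-y^*)^2$, and for revenue maximization at the price $x+2$, $G=(x+2)y$. In both cases B3 holds for every straight-line response with nonzero slope.

*Example 2.* This is the problem used in Theorem 2.2. Let $x=(u,z)\in[-1,1]\times[0,1]$ and $f(x)=(1,u)^\top$. Let $\Theta$ be the closed unit disc, $\bar\theta=0$, $K_0=2$, $x_1=(-1,0)$ and $x_2=(1,0)$. Take
$$\eta(\theta,x)=-|u-\psi(\theta)|-\big|z-\|\theta\|\big|,\qquad \psi(\theta)=-\theta_1\chi(\|\theta\|),$$
where $\chi:[0,\infty)\to[0,1]$ is continuous, equals 1 on $[0,1/4]$ and vanishes on $[1/2,\infty)$. Then $\bar\eta(x)=-|u|-z$. Feeding the mean error back into the design is the device of Lai and Wei (1982, Example 1). Here it will be triggered by rare large errors.

*Example 3.* A penalized variant of their example shows that B3 cannot be omitted from Theorem 3.1.

**PROPOSITION 4.1.** *Assume* B1 *with $p=2$. Take $G=-y^2$, $\bar\theta=0$, i.i.d. $\mathcal N(0,1)$ errors and $\alpha_k=(\log k)^\kappa$ with $0<\kappa<1$. Let $K_0$ be even, with half of the initial points at each of $\pm1$. If $K_0$ is large enough,* (1.2) *fails with positive probability.*

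## 5. Conclusions and further developments.

Under A1–A5, the nonrandom weights that always work are exactly those satisfying (2.2)–(2.3). Under B1–B4, any sublinear growth faster than $\log\log k$ works. We do not know whether $\alpha_k\to\infty$ would be enough there.

The proof of Theorem 3.1 divides a polynomial by a linear factor and uses the recursion for the unconstrained estimate. Its extension to several inputs, or to constrained estimates, remains open.

## 6. Proofs.

Put
$$h_k=v_k(x_{k+1}),\qquad w_k=f^\top(x_{k+1})e_k,\qquad U_k=V_k+\sum_{K_0\le i<k}\frac{w_i^2}{1+h_i}.$$
The standard facts (A.1)–(A.5) are stated in the Appendix. The letters $c,C$ denote positive constants that may change from line to line.

**LEMMA 1.** *Assume* A5. *Let $\Lambda_k$ be positive and nondecreasing, with $\Lambda_{k+1}$ $\mathcal F_k$-measurable. Then $U_k=o(\Lambda_k)$ almost surely on the event $\{\sum1/(k\Lambda_k)<\infty\}$.*

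**PROOF.** By (A.2),
$$E\Big\{\frac{U_{k+1}}{\Lambda_{k+1}}\Big|\mathcal F_k\Big\}=\frac{U_k}{\Lambda_k}+\frac{h_kE\{\varepsilon_{k+1}^2|\mathcal F_k\}}{(1+h_k)\Lambda_{k+1}}-\frac{U_k}{\Lambda_k}\Big(1-\frac{\Lambda_k}{\Lambda_{k+1}}\Big).$$
Since $\det M_{i+1}=(1+h_i)\det M_i$,
$$\sum_{K_0\le i<k}\frac{h_i}{1+h_i}\le\log\frac{\det M_k}{\det M_{K_0}}\le C\sum_{K_0\le i<k}\frac1i .$$
Summation by parts shows that the middle terms in the first display are summable on the stated event. By the Robbins–Siegmund theorem, $U_k/\Lambda_k$ converges and the last terms are summable. As $\Lambda_k\to\infty$, we have $\sum(1-\Lambda_k/\Lambda_{k+1})=\infty$, so the limit is zero. □

**LEMMA 2.** *Assume* A3–A4 *or* B1–B2. *On any path with $a_k\to\infty$ and $V_k=o(a_k)$, we have $\inf_k\lambda_k/a_k>0$ and* (1.2). *If also $a_k/k\to0$, then* (1.3) *holds.*

**PROOF.** Constants may depend on the path. Let $\tau_k=\operatorname{trace}M_k^{-1}$, so that $1/\lambda_k\le\tau_k\le p/\lambda_k$. Since $f$ and $h_k$ are bounded, (A.1) gives
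$$\tau_k-\tau_{k+1}=\frac{\|M_k^{-1}f(x_{k+1})\|^2}{1+h_k}\ge ch_k^2. \tag{6.1}$$
In both settings $|\eta(\hat\theta^k,x)|\le C(1+V_k/\lambda_k)$. At a climbing step, (1.1) and (A.4) therefore give
$$\lambda_kh_k\ge\rho-2C(\lambda_k+V_k)/a_k .$$

Choose $c_1>0$ small and consider a climbing step with $k$ large. If $1/\tau_k\le c_1a_k$, then $h_k\ge\rho/(2\lambda_k)\ge\rho\tau_k/(2p)$, and (6.1) gives $1/\tau_{k+1}\ge1/\tau_k+c_2$ for a constant $c_2>0$. Otherwise $1/\tau_{k+1}\ge c_1a_{k+1}/2$. At the other steps $a_k$ is unchanged and $1/\tau_k$ does not decrease. By induction, $\lambda_k\ge1/\tau_k\ge c_3a_k$ for all $k$, with $c_3>0$ small enough. Now (A.3) gives (1.2).

At a nonclimbing step $i<k$ we have $\alpha_i<a_i\le\min\{a_k,C/\tau_i\}$. Summing over these steps and using (6.1),
$$\sum(\alpha_ih_i)^2\le C\int_0^\infty\min\{a_k,C/t\}^2\,dt\le Ca_k .$$
Hence $\sum\alpha_ih_i\le C\sqrt{ka_k}$ over the same steps. By (1.1),
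$$\max\bar\eta-\bar\eta(x_{i+1})\le2\max_x|\eta(\hat\theta^i,x)-\bar\eta(x)|+\alpha_ih_i,$$
and the first term on the right tends to zero. Fewer than $a_k$ steps before $k$ are climbing, and each causes a bounded loss. The total loss is thus $o(k)+O(\sqrt{ka_k})$. □

**PROOF OF THEOREM 2.1.** Apply Lemma 1 with $\Lambda_k=a_k$, then Lemma 2. □

**PROOF OF THEOREM 2.2.** Consider Example 2. Either $\hat\theta^k=e_k$, or $\|e_k\|>1=\|\hat\theta^k\|$. Thus $\psi(\hat\theta^k)=\psi(e_k)$ and $z_{k+1}=\min\{\|e_k\|,1\}$.

If $\alpha_k>0$, the criterion is strictly convex in $u$ on each side of $\psi(e_k)$. So in all cases $u_{k+1}$ equals $\psi(e_k)$ or $\pm1$. Call step $k$ a *probe* if $u_{k+1}=\pm1$.

A probe requires $\alpha_kh_k\ge1/2$. At the $m$th probe of a given endpoint, that endpoint has been observed $m$ times, so $h_k\le1/m$ and $\alpha_k\ge m/2$. By induction on $m$, the counter is at least $m/2$ after this probe. Hence at most $4a_k$ probes precede step $k$.

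Let $s_k,Q_k,Y_k,Z_k$ be the sums over $i\le k$ of $u_i$, $u_i^2$, $\varepsilon_i$ and $u_i\varepsilon_i$. The normal equations are
$$ke_{k,1}+s_ke_{k,2}=Y_k,\qquad s_ke_{k,1}+Q_ke_{k,2}=Z_k. \tag{6.2}$$

We prove (ii) first. With zero errors, $u_i\in\{0,\pm1\}$, and the total loss up to time $k$ is $Q_k$. Regarding $v_k$ as a function of $u$,
$$\tfrac12[v_k(1)+v_k(-1)]-v_k(0)=(M_k^{-1})_{22}\ge1/Q_k .$$
So step $k$ is a probe whenever $\alpha_k>Q_k$. By induction $a_k\le Q_k+1$, and (1.3) implies (2.3).

For (i), put $A_n=a_{2n}$ if $a_k\to\infty$, and $A_n=\log n$ otherwise. Then $A_n\to\infty$, $a_{2n}\le A_n$ for large $n$, and $\sum1/(nA_n)=\infty$. Let $J_n=\sqrt{nA_n}$ and $\mathcal K=\{n:A_n\le\sqrt n\}$. Then $\sum_{n\in\mathcal K}J_n^{-2}=\infty$, and along $\mathcal K$ we have $A_n+\sqrt n=o(J_n)$ and $J_n=o(n)$.

*Claim. There is an absolute constant $\beta>0$ with the following property. Fix $t\ge2$ and $\varepsilon_1,\dots,\varepsilon_t$, and let $n\in\mathcal K$ be large enough. If $|\varepsilon_n|=J_n$ and the other errors with index in $(t,2n]$ vanish, then $\|e_k\|>\beta$ for more than $\beta n$ indices $k\in[n,2n]$.*

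Write $A=A_n$ and $J=J_n$. All bounds below are uniform in the way ties are broken. At a step that is not a probe, $u_{k+1}=0$ unless $\|e_k\|<1/2$, and $w_k=e_{k,1}[1-\chi(\|e_k\|)e_{k,2}]$. With (6.2), this gives
$$|u_{k+1}|\le2|w_k|,\qquad |u_{k+1}|\le(|Y_k|+|s_k|/2)/k. \tag{6.3}$$
Since $h_k\le1$ and $w_{n-1}^2\le V_{n-1}$, (A.2) yields
$$\sum_{t\le k<n}w_k^2\le2V_t\le2\sum_{i\le t}\varepsilon_i^2 .$$
Up to time $n$, the steps that are not probes therefore contribute $O(1)$ to $Q_n$ and $O(\sqrt n)$ to $s_n$. Hence $Q_n\le5A$ and $s_n=o(J)$.

On $[n,2n]$, $Y_k=Y$ and $Z_k=Z$ are constant, and $|Y|\sim J$. Let $s^*$ be the maximum of $|s_k|$ on this range. By (6.3), $s^*\le o(J)+|Y|+s^*/2$, so $s^*\le3J$. Consequently $|u_{k+1}|\le3J/n$ except at probes, and $Q_{2n}\le18A$.

Take $\beta\le1/4$ and call $k$ *good* if $\|e_k\|\le\beta$. Suppose that at most $\beta n$ indices in $[n,2n]$ are not good. For good $k$ we have $e_{k,1}=Y/k+O(\beta J/n)$, and $u_{k+1}=-e_{k,1}$ except at probes. Summation gives
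$$s_k=-Y\log(k/n)+O(\beta J),\qquad n\le k\le2n,$$
with absolute implied constants once $n$ is large. For good $k$, the second equation in (6.2) becomes
$$Z=-\frac{Y^2}{k}\log\frac kn+O(\beta A).$$
A good $k\le(1+2\beta)n$ gives $Z=O(\beta A)$. A good $k\ge3n/2$ gives $Z\le-A/4+O(\beta A)$. These are incompatible for small $\beta$, which proves the claim.

We now choose finite blocks $\mathcal K_1,\mathcal K_2,\ldots\subset\mathcal K$ and independent errors. For $n$ in a block, $\varepsilon_n$ takes each of the values $\pm J_n$ with probability $1/(2J_n^2)$ and is zero otherwise. All other errors are zero.

Given the earlier blocks, let $t$ be twice their largest element, with $t=2$ at the start. The vector $(\varepsilon_1,\dots,\varepsilon_t)$ has finitely many possible values. Place the next block beyond $t$, and so far out that the claim applies to all these values. Choose its length so that the sum of $J_n^{-2}$ over the block lies in $[1/4,1/2]$.

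Each block contains exactly one nonzero error with probability at least $1/8$, independently of the others. Almost surely, the conclusion of the claim thus holds for infinitely many $n$. For each such $n$, the total loss up to time $2n+1$ is at least $\beta^2n$. Both (1.2) and (1.3) fail. □

*Preparation for Theorem 3.1.* Until the end of its proof we assume B1–B4, and constants are nonrandom. Let $N$ run through the values $\lceil\exp(2^l)\rceil$, $l\ge1$, and put $T=\log N$. Then $\sum_l1/T<\infty$. We always take $N$ large. Since B4 implies A5, Lemma 1 with $\Lambda_k=(\log k)^2$ shows that, almost surely,
$$U_k=o((\log k)^2),\quad\text{and so}\quad\max_{k\le N}U_k\le T^2\ \text{ for large }N. \tag{6.4}$$

Let $\mathcal B_k$ be the set of polynomials $P$ of degree less than $p$ with $\sum_{j\le k}P(x_j)^2\le1$. Then
$$\sqrt{V_k}=\max_{P\in\mathcal B_k}\sum_{j\le k}P(x_j)\varepsilon_j,\qquad v_k(x)=\max_{P\in\mathcal B_k}P(x)^2. \tag{6.5}$$
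The sets $\mathcal B_k$ decrease with $k$. By A2, their elements have coefficients bounded by $C$.

The next lemma is a discrete form of the classical local time bound obtained from Tanaka's formula.

**LEMMA 3.** *Fix $z\in\mathcal X$ and $\beta\in\mathbb R$, and put*
$$b_i=f'(z)^\top e_i,\qquad\sigma_i^2=f'(z)^\top M_i^{-1}f'(z),\qquad g_i=f'(z)^\top M_i^{-1}f(x_{i+1}).$$
*Call $i\in[K_0,N)$ pinned if $|b_i-\beta|\le T^{-3}\sigma_i$ and $|g_i|\le T^{-3}\sigma_i$. Outside an event of probability at most $CTe^{-T}$, the inequality $\max_{k\le N}U_k\le T^2$ implies*
$$\sum_{i\text{ pinned}}g_i^2/\sigma_i^2\le C/T .$$
*The constants do not depend on $z$ or $\beta$.*

**PROOF.** The $\sigma_i$ are nonincreasing and lie in $[(pN)^{-1/2},C]$. This interval is covered by $O(T)$ dyadic ranges $(s/2,s]$. Fix one range and put $\omega=T^{-3}s$. All sums below are restricted to the consecutive indices $i<N$ with $\sigma_i$ in that range. By (A.1),
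$$\Delta_i:=b_{i+1}-b_i=\frac{g_i(\varepsilon_{i+1}-w_i)}{1+h_i},\qquad\sum\frac{g_i^2}{1+h_i}=\sum(\sigma_i^2-\sigma_{i+1}^2)\le s^2 .$$

Let $X_i=\min\{\Delta_i^2,\omega^2\}$ for pinned $i$, and $X_i=0$ otherwise. The function $\varphi(b)=[(b-\beta)^2+\omega^2]^{1/2}$ is convex, satisfies $|\varphi'|\le1$, and has $\varphi''\ge c/\omega$ for $|b-\beta|\le2\omega$. Hence
$$cX_i/\omega\le\varphi(b_{i+1})-\varphi(b_i)-\varphi'(b_i)\Delta_i .$$
Sum over $i$ and suppose that $\max_{k\le N}U_k\le T^2$. The telescoping part is at most $2Ts$, because $|b_i|\le\sigma_i\sqrt{V_i}$. The terms in $w_i$ total at most $Ts$, by the Cauchy–Schwarz inequality. The terms in $\varepsilon_{i+1}$ have predictable coefficients whose squares sum to at most $s^2$. By B4 they total at most $Ts$, except with probability $\exp[-T^2/(2\nu^2)]$. Thus $\sum X_i\le C\omega Ts$.

Given $\mathcal F_i$, the variable $(\varepsilon_{i+1}-w_i)^2$ has mean at least $\nu_0^2+w_i^2$ and second moment at most $C(1+w_i^4)$. By the Paley–Zygmund inequality, it exceeds $\nu_0^2/2$ with probability at least $c$. For pinned $i$ we have $|g_i|\le\omega$, and so $E\{X_i|\mathcal F_i\}\ge cg_i^2$.

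Since $0\le X_i\le\omega^2$, we have $E\{e^{-X_i/\omega^2}|\mathcal F_i\}\le\exp[-E\{X_i|\mathcal F_i\}/(2\omega^2)]$. Markov's inequality for the resulting supermartingale gives
$$\sum E\{X_i|\mathcal F_i\}\le2\sum X_i+2\omega^2T,$$
except with probability $e^{-T}$. The pinned indices of this range therefore satisfy $\sum g_i^2\le CT^{-2}s^2$. Adding over the $O(T)$ ranges completes the proof. □

We next partition $\mathcal X$. Let $r(x)$ be the distance from $x$ to the set formed by $\pm1$ and the zeros of $\bar\eta'$. By B3 this set is finite, and $|\bar\eta'(x)|\ge c\,r(x)$.

The components of $\{r\le1/N\}$ are the *core cells*. Cut the rest of $\mathcal X$, in geometric progression, into intervals whose length $\delta$ and midpoint $z$ satisfy
$$T^{-7}r(z)/4\le\delta\le T^{-7}r(z).$$
These are the *ordinary cells*. There are $O(T^8)$ cells in all.

Given $k\le N$, the *quota* $m_I$ of a cell $I$ is the power of two such that
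$$T\le m_I\sup_Iv_k<2T. \tag{6.6}$$
Since $1/N\le v_k\le C$, we have $K_0<m_I\le2TN$. A *visit* to $I$ is an index $j\le k$ with $x_j\in I$. The first $m_I$ visits are *early* and any others are *late*. A cell with late visits is *crowded*.

**LEMMA 4.** *Almost surely, the following holds for large $N$. Let $k\le N$ satisfy $a_k\le T^2$, and let $D$ be the set of late visits to a crowded cell. For $P\in\mathcal B_k$, let $\bar P$ be the mean of $P(x_j)$ over $D$. Then*
$$\sum_{j\in D}[P(x_j)-\bar P]^2\le C/T .$$

**PROOF.** For a core cell the sum is at most $C/N$. So let $I$ be ordinary, with midpoint $z$, length $\delta$ and quota $m$. Put $\mu=f^\top\bar\theta$ and $\gamma(x)=G_y(\mu(x),x)$. If $\gamma(z)\ne0$, put $\beta=-\bar\eta'(z)/\gamma(z)$. By the Borel–Cantelli lemma, we may assume (6.4) and the conclusion of Lemma 3 for all the $O(T^8)$ nonrandom pairs $(z,\beta)$ so obtained. The rest of the argument is pathwise and has four parts.

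(a) *Polynomials are small near $I$.* The interval $W=[z-2\delta,z+2\delta]$ lies in the interior of $\mathcal X$. Let $L_i$ be the maximum of $|P'|$ on $W$ over $P\in\mathcal B_i$. It is nonincreasing in $i$ and at most $C$. Let $t$ be the $m$th visit to $I$.

For $i\ge t$, every $P\in\mathcal B_i$ satisfies $|P|\le m^{-1/2}$ at some point of $I$. Taking $i=k$ and using (6.5)–(6.6), we get $\sqrt{T/m}\le m^{-1/2}+\delta L_k$. Therefore
$$m^{-1/2}\le2T^{-1/2}\delta L_k,\qquad\sup_W|P|\le4\delta L_i\quad(P\in\mathcal B_i,\ t\le i\le k). \tag{6.7}$$

(b) *The estimated slope is pinned.* Consider a step $i\in[t,k)$ with $x=x_{i+1}\in W$ and $\alpha_i\le T^2$. By (6.7), $|v_i'(x)|\le8\delta L_i^2\le C\delta$. The polynomial $\mathcal E=f^\top e_i$ belongs to $T\mathcal B_i$, so on $W$ we have $|\mathcal E|\le CT\delta\le1$ and $|\mathcal E'|+|\mathcal E''|\le CT$. The first-order condition for (1.1) at $x$ reads
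$$\begin{aligned}0&=G_y(\mu+\mathcal E,x)(\mu'+\mathcal E')+G_x(\mu+\mathcal E,x)+\alpha_iv_i'(x)\\&=\bar\eta'(z)+\gamma(z)b_i+O(T^2\delta).\end{aligned}$$
Now $|\bar\eta'(z)|\ge cT^7\delta$. Hence $\gamma(z)\ne0$, $|b_i-\beta|\le CT^{-5}|\beta|$, and
$$cT^7\delta\le|\beta|\le2|b_i|\le2T\sigma_i .$$
Since $\sigma_i=\max_{P\in\mathcal B_i}|P'(z)|$, it follows that
$$|b_i-\beta|\le CT^{-4}\sigma_i,\qquad\delta\le CT^{-6}\sigma_i,\qquad L_k\le L_i\le\sigma_i+C\delta\le2\sigma_i. \tag{6.8}$$
The polynomial $R=f^\top M_i^{-1}f'(z)/\sigma_i$ belongs to $\mathcal B_i$, so (6.7) gives $|g_i|/\sigma_i=|R(x_{i+1})|\le C\delta$. Thus $i$ is pinned.

(c) *The new point is close to the mean of its neighbors.* Keep the same $i$. Let $n_i$ and $\bar x_i$ be the number and the mean of the points $x_j\in W$ with $j\le i$.

Since $R'(z)=\sigma_i$, (6.8) gives $\sigma_i/2\le R'\le2\sigma_i$ on $W$. By (a) and (6.8), $|R|\le4T^{-1/2}\delta\sigma_i$ somewhere in $I$. So $R$ has a zero $\zeta$ with $|\zeta-z|\le\delta$.

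As in the theory of Gaussian quadrature, we test $R$ against $Q(y)=R(y)/(y-\zeta)$. This polynomial has bounded coefficients, and $\sigma_i/2\le Q\le2\sigma_i$ on $W$. The definition of $R$ gives
$$\sum_{j\le i}R(x_j)Q(x_j)=Q'(z)/\sigma_i=O(1/\delta).$$
Outside $W$ we have $|RQ|\le R^2/\delta$. For $y\in W$,
$$R(y)Q(y)=(y-\zeta)Q(y)^2=(y-\zeta)Q(\zeta)^2+O\big(R(y)^2/\sigma_i\big).$$
Since $\sum_{j\le i}R(x_j)^2=1$, we conclude that $\sigma_i^2n_i|\bar x_i-\zeta|\le C/\delta$. Also $\sigma_i|x_{i+1}-\zeta|\le2|R(x_{i+1})|$. With (6.8), these bounds give
$$L_k|x_{i+1}-\bar x_i|\le\frac{4|g_i|}{\sigma_i}+\frac{C}{L_k\delta n_i}. \tag{6.9}$$

(d) *Summation.* Square (6.9) and sum over the steps considered in (b). The first terms contribute at most $C/T$, by Lemma 3. The $n_i$ are distinct integers not less than $m$, so the second terms contribute at most $C/(L_k^2\delta^2m)$, which is at most $C/T$ by (6.7).

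Every step $i<k$ with $\alpha_i>T^2$ is climbing, so there are at most $T^2$ such steps. If $x_{i+1}\in W$ at one of them, then $|x_{i+1}-\bar x_i|\le4\delta\le4T^{-7}$. Altogether,
$$L_k^2\sum_{t\le i<k,\ x_{i+1}\in W}(x_{i+1}-\bar x_i)^2\le C/T .$$

Let $S_i$ be the sum of $(x_j-\bar x_i)^2$ over the $j\le i$ with $x_j\in W$. A new point in $W$ increases $S_i$ by at most $(x_{i+1}-\bar x_i)^2$, so $L_k^2(S_k-S_t)\le C/T$. Let $\bar x_D$ be the mean of the $x_j$ over $D$. Since $D\subset(t,k]$,
$$\sum_D[P(x_j)-\bar P]^2\le L_k^2\sum_D(x_j-\bar x_D)^2\le L_k^2(S_k-S_t)\le C/T.\qquad\square$$

**PROOF OF THEOREM 3.1.** Fix $k\le N$ with $a_k\le T^2$, and $P\in\mathcal B_k$. We bound the sum in (6.5) uniformly in $k$ and $P$.

(a) *There are at most $C$ crowded cells.* Since $\sum_{j\le k}v_k(x_j)=p$, a crowded cell has $m_I\inf_Iv_k\le p$. By (6.6), $\sup_Iv_k/\inf_Iv_k\ge T/p$.

On the other hand, $v_k$ is a polynomial of degree $2p-2$. If all its complex zeros are at distance at least $|I|$ from $I$, this ratio is at most $2^{2p-2}$. So each crowded cell $I$ lies within distance $|I|$ of a zero. The ordinary cells that are this close to a given zero have comparable lengths, so their number is bounded. The number of core cells is also bounded.

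(b) *A comparison matrix for the early visits.* Choose $p$ equally spaced nodes in each cell, including its endpoints. Consider the $O(T^8)$ vectors $\xi=\sqrt{m_I}\,f(y)$, where $I$ is a cell and $y$ is one of its nodes. By (6.6), $\xi\xi^\top\preceq2TM_k$. Lagrange interpolation within each cell gives
$$M^{\rm e}:=\sum_{j\text{ early}}f(x_j)f^\top(x_j)\preceq C\sum_\xi\xi\xi^\top .$$

Among these vectors choose $\xi_1,\dots,\xi_p$ with the largest absolute determinant, a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule, every $\xi$ is a combination of them with coefficients in $[-1,1]$. Thus $B=(2pT)^{-1}\sum_{i\le p}\xi_i\xi_i^\top$ is positive definite, and
$$B\preceq M_k,\qquad M^{\rm e}\preceq CT^9B. \tag{6.10}$$
Each quota has $O(T)$ possible values, so $B$ belongs to a nonrandom family of at most $T^C$ matrices.

(c) *A union bound.* For a cell $I$ and a power of two $m\le2TN$, consider the set of visits to $I$ after the $m$th. Call a *selection* either such a set or the complement of a union of at most $C$ such sets, with $C$ as in (a). There are at most $T^{C'}$ selections. For each of them, membership of $j$ is $\mathcal F_{j-1}$-measurable; denote its indicator by $\iota_j$.

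For every selection, apply (A.5) in the following cases:

- $\phi_j=\iota_jf(x_j)$, with $B$ in the family of (b) or equal to $N^{-1}$ times the identity;
- $\phi_j=\iota_j$, with $B$ a power of two between 1 and $N$.

Take $\pi$ to be a sufficiently large negative power of $T$. The total failure probability is then at most $1/T$. By the Borel–Cantelli lemma, almost surely all these inequalities hold for large $N$.

(d) *Conclusion.* Up to time $k$, the early visits coincide with a selection. By (A.5) and (6.10),
$$\Big|\sum_{j\text{ early}}P(x_j)\varepsilon_j\Big|\le C\sqrt{\log T}.$$
Let $D$ be the set of late visits to a crowded cell. We have $|\bar P|\le|D|^{-1/2}$. The scalar case, with $B\le|D|<2B$, gives $|\bar P\sum_D\varepsilon_j|\le C\sqrt{\log T}$. The case where $B$ is $N^{-1}$ times the identity gives, with Lemma 4,
$$\Big|\sum_D[P(x_j)-\bar P]\varepsilon_j\Big|\le C\sqrt T\,(1/T+1/N)^{1/2}\le C .$$
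Adding over the crowded cells yields $V_k\le C\log T$.

For a given large $k$, the smallest $N\ge k$ in our sequence has $\log k\le T\le3\log k$. This proves (i).

Suppose that $a_k/\log\log k\to\infty$. Then $V_k=o(a_k)$: use (i) when $a_k\le(\log k)^2$, and (6.4) otherwise. Lemma 2 and (A.3) give (ii). The last assertion follows from (2.1). □

**PROOF OF PROPOSITION 4.1.** Write $n=K_0$. Let $b_k$ be the estimated slope, and let $\bar x_k$ and $\bar\varepsilon_k$ be the sample means. Put
$$S_k=\sum_{i\le k}(x_i-\bar x_k)^2,\qquad u_k=x_{k+1}-\bar x_k,\qquad\varrho_k=\frac{\alpha_k}{S_kb_k^2}.$$
Then $S_n=n$, $\bar x_n=0$, and
$$S_{k+1}=S_k+\frac{ku_k^2}{k+1},\qquad b_{k+1}-b_k=\frac{ku_k(\varepsilon_{k+1}-w_k)}{(k+1)S_{k+1}}. \tag{6.11}$$
Up to a constant, the criterion is $-(\bar\varepsilon_k+b_ku)^2+\alpha_ku^2/S_k$. If $\varrho_k<1$ and the stationary point belongs to $\mathcal X$, then
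$$u_k=-\frac{\bar\varepsilon_k}{b_k(1-\varrho_k)},\qquad w_k=-\frac{\varrho_k\bar\varepsilon_k}{1-\varrho_k}. \tag{6.12}$$

Put $\Gamma_k=n+\sum_{n\le i<k}\bar\varepsilon_i^2$. It is classical that $\sum_{i\le k}\bar\varepsilon_i^2\sim\log k$ almost surely. This follows from (A.2) with $f\equiv1$, the law of the iterated logarithm and the strong law for martingales. Hence, with probability tending to 1 as $n\to\infty$,
$$\Gamma_k\ge\tfrac12\log k\ \text{ and }\ |\bar\varepsilon_k|\le\tfrac14\ \text{ for all }k\ge n,\qquad\sum_{k\ge n}|\bar\varepsilon_k|/k\le\tfrac14. \tag{6.13}$$
This event depends only on $\bar\varepsilon_n$ and the later errors, so it is independent of $b_n$.

Condition on $|b_n-2|\le1/3$, which has positive probability. The terms in $\varepsilon_{k+1}$ in (6.11) form a martingale with variance at most $\sum(S_{k+1}-S_k)/S_{k+1}^2\le1/n$. For large $n$, therefore, with positive probability (6.13) holds and this martingale stays in $[-1/3,1/3]$.

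On that event we show by induction that $1\le b_k\le3$, that $\varrho_k\le1/2$ and that (6.12) holds. Assume this for all indices in $[n,k)$, together with $1\le b_k\le3$. For $n\le i<k$ we then have $|\bar\varepsilon_i|/3\le|u_i|\le2|\bar\varepsilon_i|$. Hence $|\bar x_k|\le1/2$ and, for $n\le i\le k$,
$$S_i\ge\Gamma_i/18,\qquad\varrho_i\le36\,\Gamma_i^{\kappa-1}\le1/2 .$$
The stationary point is within $1/2$ of $\bar x_k$, so (6.12) holds at $k$. Moreover,
$$\sum_{i=n}^k\frac{|u_iw_i|}{S_{i+1}}\le C\sum_{i\ge n}(\Gamma_{i+1}-\Gamma_i)\Gamma_i^{\kappa-2}\le Cn^{\kappa-1}\le\frac13 .$$
Thus $1\le b_{k+1}\le3$, and the induction continues. The estimated slope does not tend to zero. □

## APPENDIX

**LEAST-SQUARES IDENTITIES.** With $f=f(x_{k+1})$, rank-one updating gives
$$M_{k+1}^{-1}=M_k^{-1}-\frac{M_k^{-1}ff^\top M_k^{-1}}{1+h_k},\qquad e_{k+1}=e_k+\frac{M_k^{-1}f\,(\varepsilon_{k+1}-w_k)}{1+h_k}, \tag{A.1}$$
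$$V_{k+1}=V_k+\frac{h_k\varepsilon_{k+1}^2+2w_k\varepsilon_{k+1}-w_k^2}{1+h_k}. \tag{A.2}$$
Under A4 or B1, $\hat\theta^k$ is at least as close as $\bar\theta$ to the unconstrained estimate, either in the norm defined by $M_k$ or in the Euclidean norm. Hence
$$\|\hat\theta^k-\bar\theta\|^2\le4V_k/\lambda_k. \tag{A.3}$$
By A1–A2, $h_k$ is bounded and $\rho=\min_{\|u\|=1}\max_x[u^\top f(x)]^2$ is positive. Taking for $u$ an eigenvector associated with $\lambda_k$ gives, as in Pronzato (2000),
$$\max_xv_k(x)\ge\rho/\lambda_k. \tag{A.4}$$

**TWO MARTINGALE RESULTS.** The first is due to Robbins and Siegmund (1971). Let $X_k,Y_k,Z_k$ be nonnegative and adapted, with $E\{X_{k+1}|\mathcal F_k\}\le X_k+Y_k-Z_k$. Almost surely on $\{\sum Y_k<\infty\}$, $X_k$ has a finite limit and $\sum Z_k<\infty$.

The second is Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). Assume the first inequality of B4. Let $\phi_j$ be $\mathcal F_{j-1}$-measurable vectors, let $B$ be a nonrandom positive definite matrix, and put $H_k=B+\sum_{j\le k}\phi_j\phi_j^\top$. For $0<\pi<1$, with probability at least $1-\pi$, for all $k$ and all vectors $u$,
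$$\Big(\sum_{j\le k}u^\top\phi_j\varepsilon_j\Big)^2\le\nu^2\,(u^\top H_ku)\,\log\frac{\det H_k}{\pi^2\det B}. \tag{A.5}$$
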